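\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{lmodern,amsmath,amssymb,amsthm,booktabs,natbib}
\usepackage{algorithm,algpseudocode,hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\X}{\mathcal X}
\newcommand{\cH}{\mathcal H}
\newcommand{\cA}{\mathcal A}
\newcommand{\cB}{\mathcal B}
\newcommand{\N}{\mathbb N}
\newcommand{\E}{\mathbb E}
\newcommand{\ind}{\mathbf 1}
\newcommand{\eps}{\varepsilon}
\newcommand{\Patt}{\mathcal P_{\mathrm{att}}(\cH)}
\DeclareMathOperator{\er}{er}
\DeclareMathOperator{\Ex}{Ex}
\DeclareMathOperator{\reg}{reg}
\DeclareMathOperator{\maj}{maj}
\DeclareMathOperator{\dist}{dist}

\title{Universal Agnostic Learning When a Best Concept Exists}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Hanneke and Moran recently determined the optimal universal rates of agnostic binary classification. For many standard classes, their lower bounds require distributions under which no concept in the class is optimal. We determine the optimal rates when a best concept exists, for every measurable class and with no assumption on the noise. The rate is $e^{-n}$, $e^{-o(n)}$, $o(n^{-1/2})$ or arbitrarily slow. We characterize each case combinatorially, and all three boundaries differ from those of the unrestricted problem. We also find the exact price of exploiting the assumption: for the classes where a tradeoff arises, the rate $e^{-\psi(n)}$ under the assumption costs a rate of $\sqrt{\psi(n)/n}$ without it.
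\end{abstract}

\section{Introduction}

How fast can a learner approach the performance of the best classifier in a class, when the data distribution is fixed and the sample grows? The theory of \emph{universal rates} studies this question. It asks for one learner that achieves a given rate on every distribution, with constants that may depend on the distribution. After early results of \citet{S97} and \citet{AL98}, the realizable case was settled by \citet{BHM21} and the agnostic case by \citet{HM26}.

Both theories compare the learner with the \emph{infimum} of the error over the class, and neither assumes that a concept attains it. This makes a large difference. Finite unions of intervals approximate every measurable subset of the line, so competing with their infimum is as hard as competing with all classifiers, and no rate is possible. The same holds for neural networks of unrestricted size. The verdict says nothing about the familiar situation in which some member of the class is optimal, for instance when the labels are a noisy version of a concept in the class.

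For \emph{countable} classes, attainment of the infimum is known to help greatly. \citet{HP26} prove an almost exponential rate under this assumption for language identification, and show that rates can be arbitrarily slow without it. \citet{HRW26} prove an almost exponential rate for the squared loss. For countable unions of VC classes, non-uniform learning \citep{BI94} and structural risk minimization give rates of order $n^{-1/2}$. These sufficient conditions leave the general problem open: which rates are possible when a best concept exists, and which classes have which rate? We solve this problem for binary classification.

\subsection{Rates when a best concept exists}

Let $P$ be a distribution on $\X\times\{0,1\}$, and let $\er(f)=P(f(X)\ne Y)$. The excess error of a learner $\cA$ relative to a class $\cH\subseteq\{0,1\}^{\X}$ is
\[
\Ex(\cA,P,n)=\E_{S\sim P^n}[\er(\cA(S))]-\inf_{h\in\cH}\er(h).
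\]
The learner may output a classifier outside $\cH$, so this quantity can be negative. We write $\Patt$ for the set of distributions under which the infimum is attained. The minimizer need not be Bayes optimal.

Fix positive integers $k_1,k_2,\dots$. A \emph{tree} assigns a tuple $x_u\in\X^{k_t}$ to every finite sequence $u=(y_1,\dots,y_{t-1})$ with $y_s\in\{0,1\}^{k_s}$. A concept $h$ \emph{realizes} a finite path or an infinite branch $(y_1,y_2,\dots)$ if $h(x_{y_{<t}})=y_t$ at each of its levels $t$, where $h$ acts coordinatewise. If every finite path is realized in $\cH$, the tree is an \emph{infinite Littlestone tree} when $k_t=1$, and an \emph{infinite VCL tree} when $k_t=t$ \citep{BHM21}. We call it \emph{fully realized} if every infinite branch is realized in $\cH$.

An \emph{eluder sequence centered at $h$} \citep{HX24} is an infinite sequence $x_1,x_2,\dots$ such that, for each $i$, some $h_i\in\cH$ agrees with $h$ on $x_1,\dots,x_{i-1}$ and disagrees with it on $x_i$. We call the sequence \emph{internal} if $h\in\cH$.

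A fully realized VCL tree contains a fully realized Littlestone tree: keep the first point of each tuple and fix the other labels to $0$. A branch of the latter is an internal eluder sequence. The four cases below therefore partition all classes.

\begin{theorem}[Informal, see Theorems \ref{thm:exp}, \ref{thm:upper} and \ref{thm:lower}]\label{thm:informal}
For every measurable class $\cH$ with $|\cH|\ge2$, the optimal universal rate over $\Patt$ is
\begin{enumerate}
\item $e^{-n}$, if $\cH$ has no internal eluder sequence;
\item $e^{-o(n)}$, if it has an internal eluder sequence but no fully realized Littlestone tree;
\item $o(n^{-1/2})$, if it has a fully realized Littlestone tree but no fully realized VCL tree;
\item arbitrarily slow, if it has a fully realized VCL tree.
\end{enumerate}
\end{theorem}

Our lower bounds use only distributions with a Bayes classifier in $\cH$, so the same classification holds for well-specified learning. Over \emph{all} distributions, \citet{HM26} find the same four rates. Their three boundaries are whether $\cH$ is infinite, whether it has an infinite Littlestone tree, and whether it has an infinite VCL tree. The following examples, verified in Appendix \ref{app:examples}, show that each boundary moves.

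\begin{center}
\begin{tabular}{lll}
\toprule
Class & All distributions & Infimum attained\\
\midrule
Thresholds on $\N$ & $e^{-o(n)}$ & $e^{-n}$\\
Rational thresholds on $\mathbb R$ & $o(n^{-1/2})$ & $e^{-o(n)}$\\
Finite unions of intervals; ReLU networks of any size & arbitrarily slow & $o(n^{-1/2})$\\
$h_\theta(x)=\ind[\theta\text{ occurs in }x]$, for $\theta\in\mathbb R$, $x\in\mathbb R^{\N}$ & arbitrarily slow & $e^{-o(n)}$\\
\bottomrule
\end{tabular}
\end{center}

The last class is uncountable, and each of its infinite subclasses has an infinite VCL tree. Thus Theorem \ref{thm:informal} cannot be obtained by splitting $\cH$ into countably many pieces and applying the known upper bounds to each piece.

Fully realized Littlestone trees appear as obstructions in the work of \citet{L24} on online prediction of a fixed target, a problem later characterized by an ordering condition \citep{L26}. They also appear in \citet{CHK26}, who impose a compactness assumption under which the two notions of tree coincide. These works concern consistency with noiseless labels. Centered eluder sequences govern the rates of empirical risk minimization (ERM) \citep{HX24,HX25}.

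\subsection{Rates when a best concept may not exist}

A learner does not know whether the infimum is attained, so one would like to have both columns of the table at once. For classes like the rational thresholds this is impossible, and we determine the tradeoff.

\begin{theorem}[Informal, see Theorem \ref{thm:trade}]
Suppose the optimal rate of $\cH$ is $e^{-o(n)}$ over $\Patt$ and $o(n^{-1/2})$ over all distributions. Let $2\ln n\le\psi(n)=o(n)$. Some learner has rate $e^{-\psi(n)}$ over $\Patt$ and rate $\sqrt{\psi(n)/n}$ over all distributions. No learner with the first guarantee achieves a rate of smaller order in the second.
\end{theorem}

\section{Learning when the infimum is attained}\label{sec:main}

We use the measurability conventions of \citet{BHM21} and \citet{HM26}. The space $\X$ is Polish, and $\cH=\{h_\theta:\theta\in\Theta\}$ for a Polish space $\Theta$ and a Borel map $(\theta,x)\mapsto h_\theta(x)$. A learner is a sequence of universally measurable maps $(\X\times\{0,1\})^n\times\X\to\{0,1\}$. Our learners are deterministic, and our lower bounds also hold for randomized learners.

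Given $P$, let $\mu$ be its marginal on $\X$, and set
\[
\eta(x)=P(Y=1\mid X=x),\qquad w=|2\eta-1|,\qquad b=\ind[\eta>1/2].
\]
The \emph{regret} of $f$ is $\reg(f)=\er(f)-\er(b)=\int w\,\ind[f\ne b]\,d\mu$. We call $P$ \emph{well specified} if some $h\in\cH$ has zero regret. We write $L_S(f)$ for the fraction of a sample $S$ that $f$ mislabels. We fix a universally consistent learner $\cB$, that is, one with $\E\reg(\cB(S))\to0$ for every $P$. Such a learner exists on every Polish space \citep{HKSW21}.

\subsection{Exponential rate without internal eluder sequences}

A class with no internal eluder sequence turns out to be countable. Enumerate it as $h_1,h_2,\dots$, with repetitions if it is finite. \citet{HX25} show that ERM has an exponential rate when no eluder sequence is centered at the Bayes classifier. This does not cover all of $\Patt$, where the errors of suboptimal concepts can accumulate at the minimum. In that situation, however, two nearly optimal concepts disagree substantially. Following $\cB$ where they disagree then beats the whole class. Algorithm \ref{alg:pair} looks for such a pair.

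\begin{algorithm}[ht]
\caption{Best pair}\label{alg:pair}
\begin{algorithmic}[1]
\Require Independent samples $S_0,S$ of size $n$
\State Let $\hat b=\cB(S_0)$. For $p=(h,h')$, let $f_p=\maj(h,h',\hat b)$.
\State Choose $\hat p=(h,h')\in\{h_1,\dots,h_n\}^2$ minimizing $L_S(h)+L_S(h')+L_S(f_{(h,h')})$.
\State \Return $f_{\hat p}$
\end{algorithmic}
\end{algorithm}

\begin{theorem}[Exponential Rate]\label{thm:exp}
If $\cH$ has no internal eluder sequence, there is a learner $\cA$ with the following property. For every $P\in\Patt$ there are $C,c>0$ such that $\Ex(\cA,P,n)\le Ce^{-cn}$ for all $n$.
\end{theorem}

\subsection{Almost exponential and super-root rates without fully realized trees}

\begin{theorem}[Almost Exponential and Super-Root Rates]\label{thm:upper}\leavevmode
\begin{enumerate}
\item If $\cH$ has no fully realized Littlestone tree, then for every $0\le\psi(n)=o(n)$ there is a learner $\cA$ with $\Ex(\cA,P,n)\le C_Pe^{-\psi(n)}$ for all $P\in\Patt$ and all $n$.
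\item If $\cH$ has no fully realized VCL tree, there is a learner $\cA$ with $\limsup_n\sqrt n\,\Ex(\cA,P,n)\le0$ for all $P\in\Patt$.
\end{enumerate}
\end{theorem}

One algorithm gives both bounds. It relies on comparisons with a slowly vanishing margin: a candidate is discarded only if another beats its empirical error by more than $\tau$. \citet{HP26} obtain almost exponential rates for countable collections in this way. The case of two candidates is as follows.

\begin{lemma}\label{lem:compare}
Fix classifiers $f,f'$ and $\tau>0$, and let $S\sim P^n$. Let $\hat f=f'$ if $L_S(f')<L_S(f)-\tau$, and $\hat f=f$ otherwise. Then
\[
\E\er(\hat f)\le\min\bigl\{\er(f)+e^{-n\tau^2/2},\ \er(f')+\tau+n^{-1/2}\bigr\}.
\]
\end{lemma}

Taking $f'$ to be the output of $\cB$ reduces Theorem \ref{thm:upper} to well-specified distributions. Since $\cH$ may be uncountable, we generate the remaining candidates from unlabeled data.

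A \emph{rule of order $d$} is a universally measurable map $g:\X^d\to\{0,1\}^d$. A classifier $f$ \emph{avoids} $g$ under $\mu$ if $f(x)\ne g(x)$ for $\mu^d$-almost every $x\in\X^d$. \citet{BHM21} obtain such rules from a game that the learner wins when the class has no infinite tree. Our classes may have infinite trees, so we need a different game. In ours, the adversary must gradually reveal one concept that explains the entire play, together with certificates that it does so. This is a use of the unfolding technique of descriptive set theory \citep[Section 21]{K95}.

\begin{lemma}\label{lem:rules}
Suppose $\cH$ has no fully realized VCL tree. There are universally measurable maps $G_j:\X^j\times\X^{d_j}\to\{0,1\}^{d_j}$, for $j\ge1$ and $1\le d_j\le j$, with the following property. For every $h\in\cH$ and every $\mu$, there is a $j$ such that
\[
\mu^j\{z: h\text{ avoids }G_j(z,\cdot)\}>0.
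\]
If $\cH$ has no fully realized Littlestone tree, we may take $d_j=1$ for all $j$.
\end{lemma}

For a rule $g$ of order $d$ and $x=(x_1,\dots,x_m)$, let $V_g(x)$ be the set of functions $v:\{x_1,\dots,x_m\}\to\{0,1\}$ such that
\[
(v(x_{i_1}),\dots,v(x_{i_d}))\ne g(x_{i_1},\dots,x_{i_d})\quad\text{for all distinct }i_1,\dots,i_d.
\]
This set does not depend on the order of $x$. It shatters no $d$ points, so $|V_g(x)|\le(m+1)^d$ by Sauer's lemma.

As in \citet{HM26}, we turn a rule into a classifier $f_g$ by transductive ERM. Given a sample $(X_i,Y_i)_{i<2n}$ and a test point $x$, choose $\hat v\in V_g(X_1,\dots,X_{2n-1},x)$ with the fewest mistakes on the first $n$ examples, and set $f_g(x)=\hat v(x)$. Ties are broken lexicographically, using a fixed Borel linear order on $\X$. If the set is empty, put $f_g(x)=0$. Write $r_n(g)=\E\reg(f_g)$.

\begin{algorithm}[ht]
\caption{Filter and vote}\label{alg:vote}
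\begin{algorithmic}[1]
\Require A margin $\tau>0$ and independent samples $S_1,S_2,S_3$ of sizes $2n$, $n$, $2n-1$
\State For $i\le n$, let $j(i)$ be the largest $j$ such that $2^{j-1}$ divides $i$.
\State Take disjoint blocks $Z_i$ of $j(i)$ points from $S_1$, and set $g_i=G_{j(i)}(Z_i,\cdot)$.
\State Let $s_i=\min L_{S_2}(v)$ over $v\in V_{g_i}(\text{points of }S_2)$, with $\min\emptyset=\infty$.
\State Let $K=\{i\le n: s_i\le\min_l s_l+\tau\}$.
\State \Return the majority vote of the classifiers $f_{g_i}$, $i\in K$, each trained on $S_3$
\end{algorithmic}
\end{algorithm}

The blocks in Algorithm \ref{alg:vote} exist because $\sum_{i\le n}j(i)\le2n$. Each prediction depends on finitely many labels, order comparisons and values of the maps $G_j$, so the algorithm is universally measurable.

For the analysis, define
\[
W_x(v)=\frac1m\sum_{i=1}^m w(x_i)\ind[v(x_i)\ne b(x_i)],\qquad
\omega_g(x)=\min_{v\in V_g(x)}W_x(v),\qquad
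\gamma_m(g)=\E_{x\sim\mu^m}\,\omega_g(x),
\]
with $\omega_g(x)=1$ if $V_g(x)$ is empty. Call $g$ \emph{good} if $\gamma_m(g)=0$ for all $m$. A rule avoided by a classifier of zero regret is good.

The filter cannot remove every rule that is not good, because random rules can be arbitrarily close to good. It does remove enough of them for the good rules to control the vote.

\begin{lemma}\label{lem:vote}
Let the maps $G_j$ be as in Lemma \ref{lem:rules}, and let $P$ be well specified. There are $C,c,\tau_0>0$ such that, for all $n$ and $0<\tau\le\tau_0$, the output $\hat f$ of Algorithm \ref{alg:vote} satisfies
\[
\E\reg(\hat f)\le C\sum_{j\ge1}2^{-j}\,\E_{z\sim\mu^j}\bigl[\ind[G_j(z,\cdot)\text{ is good}]\,r_n(G_j(z,\cdot))\bigr]+Ce^{-cn}+2(n+1)^{2+\log_2n}e^{-n\tau^2/8}.
\]
\end{lemma}

It remains to bound the regret of one good rule. The next lemma is a counterpart of the super-root bound of \citet{HM26} for partial classes of finite VC dimension. We give a self-contained proof by weak compactness.

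\begin{lemma}\label{lem:good}
If $g$ is a good rule of order $d$, then $r_n(g)\le Cd/\sqrt n$ for an absolute constant $C$, and $\sqrt n\,r_n(g)\to0$. If $d=1$, then $r_n(g)=0$.
\end{lemma}

\subsection{Optimality of the rates}

\begin{theorem}[Lower Bounds]\label{thm:lower}
Let $|\cH|\ge2$ and let $\cA$ be any learner. In each of the following cases, there is a well-specified $P$ for which the stated bound holds for infinitely many $n$.
\begin{enumerate}
\item With no further assumption, $\Ex(\cA,P,n)\ge4^{-n-1}$.
\item If $\cH$ has an internal eluder sequence, $\Ex(\cA,P,n)\ge e^{-\psi(n)}$ for some $\psi(n)=o(n)$.
\item If $\cH$ has a fully realized Littlestone tree and $R(n)=o(n^{-1/2})$ is given, $\Ex(\cA,P,n)\ge R(n)$.
\item If $\cH$ has a fully realized VCL tree and $R(n)=o(1)$ is given, $\Ex(\cA,P,n)\ge R(n)$.
\end{enumerate}
\end{theorem}

These bounds parallel those of \citet{BHM21} and \citet{HM26}, and the last two use their method of choosing a random branch. Our structures ensure that the hard distributions are well specified.

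\section{Learning when the infimum may not be attained}\label{sec:trade}

\begin{theorem}[Price of Exploiting Attainment]\label{thm:trade}
Let $2\ln n\le\psi(n)=o(n)$. Call $\cA$ \emph{$\psi$-fast} if $\Ex(\cA,P,n)\le C_Pe^{-\psi(n)}$ for all $P\in\Patt$ and all $n$.
\begin{enumerate}
\item If $\cH$ has no fully realized Littlestone tree and no infinite VCL tree, some $\psi$-fast learner satisfies $\Ex(\cA,P,n)\le C'_P\sqrt{\psi(n)/n}$ for every distribution $P$ and all $n\ge2$.
\item If $\cH$ has an infinite Littlestone tree, then for every $\psi$-fast learner $\cA$ and every $R(n)=o(\sqrt{\psi(n)/n})$ there is a $P$ with $\Ex(\cA,P,n)\ge R(n)$ for infinitely many $n$.
\end{enumerate}
\end{theorem}

The upper bound is another application of Lemma \ref{lem:compare}. For the lower bound, a fast learner must follow any branch realized in $\cH$ with very high probability. It then fails to notice a small departure from that branch. Every departure can be continued to a new realized branch, so the failure can be repeated infinitely often. The change of measure is that of the constrained risk inequality of \citet{BL96}.

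\section*{Conclusion}

We have classified the universal rates of agnostic binary classification under the assumption that a best concept exists. They are governed by infinite structures that single members of the class realize. The results are information-theoretic. Proper learning, infinite label spaces and real-valued losses are not covered, and are natural next cases.

\appendix
\section{Proofs for Section \ref{sec:main}}

\subsection{The exponential rate}

\begin{proof}[Proof of Theorem \ref{thm:exp}]
\emph{The class is countable.} There is a countable $\Lambda\subseteq\X$ with the following property: whenever a labeling of a finite subset of $\Lambda$ is realized by at least two concepts, two such concepts differ at a point of $\Lambda$. To construct it, start from the empty set, add one point for each such labeling, and repeat countably often.

Suppose some $h\in\cH$ is not determined within $\cH$ by its values on any finite subset of $\Lambda$. Given $x_1,\dots,x_{i-1}\in\Lambda$, there are then two concepts that agree with $h$ on these points and differ at some $x_i\in\Lambda$. One of them differs from $h$ at $x_i$. This builds an internal eluder sequence. So every concept is determined by a finite labeled subset of $\Lambda$, and $\cH$ is countable.

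\emph{The minimizer is isolated.} Fix $P\in\Patt$ and a minimizer $h^*$. Let $\rho(h)=\int w\,\ind[h\ne h^*]\,d\mu$. We claim that for some $\gamma>0$ no $h\in\cH$ has $0<\rho(h)<\gamma$.

Otherwise, choose concepts $h'_i$ with $0<\rho(h'_i)\le2^{-i}$, and let $E_i=\{h'_i\ne h^*\}$. By the Borel--Cantelli lemma for the measure $w\,d\mu$, each $E_i$ contains a point $x_i$ that lies in only finitely many of these sets. After passing to a subsequence, $x_i\notin E_l$ whenever $l>i$. This is an eluder sequence centered at $h^*$, a contradiction.

\emph{Analysis of Algorithm \ref{alg:pair}.} Write $\Delta(f)=\er(f)-\er(h^*)$. For $p=(h,h')$ let $J(p)=\Delta(h)+\Delta(h')+\Delta(f_p)$. Let $\eps_n$ be the maximum of $|L_S(f_p)-\er(f_p)|$ over the $n^2$ pairs considered. Hoeffding's inequality gives $\Pr(\eps_n>t)\le2n^2e^{-2nt^2}$, and hence $\E\eps_n\to0$. Since $f_{(h,h)}=h$ and $\Delta\ge0$ on $\cH$, every pair $p$ considered satisfies
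\begin{equation}\label{eq:pair}
\Delta(f_{\hat p})\le J(\hat p)\le J(p)+6\eps_n.
\end{equation}

Suppose first that some $h\in\cH$ has $\rho(h)>3\Delta(h)$. Wherever $h\ne h^*$, exactly one of the two differs from $b$. Therefore
\[
\reg(f_{(h^*,h)})\le\int w\,\ind[h=h^*\ne b]\,d\mu+\reg(\hat b)=\frac{\reg(h)+\reg(h^*)-\rho(h)}2+\reg(\hat b).
\]
It follows that $J(h^*,h)\le(3\Delta(h)-\rho(h))/2+\reg(\hat b)$. By \eqref{eq:pair} and the consistency of $\cB$, we have $\E\Delta(f_{\hat p})<0$ for all large $n$.

Otherwise, every $h\in\cH$ has $\rho(h)=0$ or $\Delta(h)\ge\gamma/3$. Let $n$ be large enough that $h^*$ is considered, and suppose $\eps_n\le\gamma/18$. Since $J(h^*,h^*)=0$, \eqref{eq:pair} gives $J(\hat p)\le\gamma/3$. If both members of $\hat p$ have $\rho=0$, then $f_{\hat p}=h^*$ almost everywhere on $\{w>0\}$, so $\Delta(f_{\hat p})=0$. If not, $\Delta(f_{\hat p})\le J(\hat p)-\gamma/3\le0$. Hence $\E\Delta(f_{\hat p})\le2n^2e^{-n\gamma^2/162}$. Running the algorithm on two halves of the sample proves the theorem.
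\end{proof}

\subsection{Generating and filtering rules}

\begin{proof}[Proof of Lemma \ref{lem:compare}]
Let $D=\er(f)-\er(f')$ and $\hat D=L_S(f)-L_S(f')$. Then $\hat D$ is an average of $n$ independent variables in $[-1,1]$ with mean $D$. Choosing $f'$ increases the error only if $D<0$, and then $\Pr(\hat D>\tau)\le e^{-n\tau^2/2}$ by Hoeffding's inequality. This gives the first bound. If $f$ is chosen, then $D\le\tau+|\hat D-D|$. The second bound follows from $\E|\hat D-D|\le n^{-1/2}$.
\end{proof}

We use the following form of the Gale--Stewart theorem \citep[Theorem B.1]{BHM21}. Consider an infinite game in which, in each round, the first player chooses from a Polish space and the second player then chooses from a countable set. Suppose the set of plays won by the second player is coanalytic, and each such play has a finite prefix all of whose continuations are also won by that player. Then either the first player has a winning strategy, or the second player has a universally measurable winning strategy. The hypotheses hold when the second player's winning set is open in the product topology.

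\begin{proof}[Proof of Lemma \ref{lem:rules}]
Let $k_t=t$ for the first assertion, and $k_t=1$ for the second. Every nonempty Polish space is a continuous image of $\N^{\N}$, so we may assume $\Theta=\N^{\N}$. Every Borel subset of a Polish space $E$ is the projection of a closed subset of $E\times\N^{\N}$ \citep[Sections 7 and 14]{K95}. Hence there are closed sets $C_t\subseteq\N^{\N}\times\X^{k_t}\times\{0,1\}^{k_t}\times\N^{\N}$ such that
\[
h_\theta(x)=y\quad\Longleftrightarrow\quad(\theta,x,y,\alpha)\in C_t\text{ for some }\alpha\in\N^{\N}.
\]

\emph{The game.} In round $t$, the first player chooses $x_t\in\X^{k_t}$ and $a_t\in\N^t$. The second player then chooses $y_t\in\{0,1\}^{k_t}$. A complete play defines $\theta,\alpha_1,\alpha_2,\ldots\in\N^{\N}$ through
\begin{equation}\label{eq:digits}
a_t=\bigl(\theta(t),\alpha_1(t-1),\alpha_2(t-2),\dots,\alpha_{t-1}(1)\bigr).
\end{equation}
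The first player wins if $(\theta,x_t,y_t,\alpha_t)\in C_t$ for every $t$. This is a closed condition on the play.

If the first player had a winning strategy, its choices of $x_t$ in response to the sequences $y_{<t}$ would form a fully realized tree. So the second player has a universally measurable winning strategy $y_t=\pi_t(x_1,a_1,\dots,x_t,a_t)$. For each $t$ and each $a=(a_1,\dots,a_t)$, define
\[
G_{t,a}\bigl((x_1,\dots,x_{t-1}),x\bigr)=\pi_t(x_1,a_1,\dots,x_{t-1},a_{t-1},x,a_t).
\]
There are countably many such maps.

\emph{One of the maps works.} Fix $h=h_\theta$ and $\mu$. Suppose that for every $(t,a)$ the set of $z$ for which $h$ avoids $G_{t,a}(z,\cdot)$ is null. Let $N_t\subseteq\X^{k_1+\dots+k_{t-1}}$ be a Borel null set containing these sets for all $a$.

Call $(x_1,\dots,x_{t-1})$ \emph{generic} if it is not in $N_t$ and, for every $t'>t$, the section of $N_{t'}$ at it is null. The empty sequence is generic. By Fubini's theorem, almost every extension of a generic sequence by one tuple is generic.

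We build a play that follows $\pi$. Suppose we have a generic $z=(x_1,\dots,x_{t-1})$, replies $y_1,\dots,y_{t-1}$, and certificates $\alpha_s$ with $(\theta,x_s,y_s,\alpha_s)\in C_s$ for $s<t$. These data determine $a=(a_1,\dots,a_t)$ through \eqref{eq:digits}, before $x_t$ is chosen. Since $z\notin N_t$, the set $\{x:G_{t,a}(z,x)=h(x)\}$ has positive measure. Choose $x_t$ in this set with $(z,x_t)$ generic. The strategy replies $y_t=h(x_t)$, so a certificate $\alpha_t$ exists. The first player wins the resulting infinite play, a contradiction.

Finally, list the maps as $G_1,G_2,\dots$. By inserting copies of a map with $t=1$, we can ensure that the $j$th map has order at most $j$ and at most $j$ points in its first argument. Adding unused coordinates makes that argument an element of $\X^j$.
\end{proof}

For a sample $S=(X_i,Y_i)_{i\le n}$ with points $x$, the identity $\ind[v\ne y]=y+v(1-2y)$ gives
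\begin{equation}\label{eq:noise}
L_S(v)-L_S(b)=W_x(v)+\xi(v),\qquad
\xi(v)=\frac2n\sum_{i=1}^n\bigl(v(X_i)-b(X_i)\bigr)\bigl(\eta(X_i)-Y_i\bigr).
\end{equation}
Given the points, $\xi(v)$ is a sum of independent centered terms, each ranging over an interval of length at most $2/n$.

\begin{proof}[Proof of Lemma \ref{lem:vote}]
It suffices to treat large $n$. The fraction of indices $i\le n$ with $j(i)=j$ is at most $2^{1-j}$ and tends to $2^{-j}$. By Lemma \ref{lem:rules}, applied to a concept of zero regret,
\[
a:=\frac12\sum_j2^{-j}\mu^j\{z:G_j(z,\cdot)\text{ is good}\}>0.
\]

Restricting a member of $V_g(x)$ to a subsequence $x'$ gives a member of $V_g(x')$. So $\omega_g(x)$ is at least the average of $\omega_g(x')$ over the subsequences $x'$ of any fixed length, and $\gamma_m(g)$ is nondecreasing in $m$. Call $g$ \emph{$m$-bad} if $\gamma_m(g)\ge1/m$. A rule that is not good is $m$-bad for all large $m$. By dominated convergence we can fix $m$ such that
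\[
\sum_j2^{-j}\mu^j\{z:G_j(z,\cdot)\text{ is neither good nor $m$-bad}\}<a/6.
\]
Let $x$ be the points of $S_2$, define $\xi$ from $S_2$, and consider three events.

\begin{enumerate}
\item At least $an$ of the rules $g_i$ are good, and at most $an/3$ are neither good nor $m$-bad. The rules are independent, so this fails with exponentially small probability by Hoeffding's inequality.

\item Every good $g_i$ has $\omega_{g_i}(x)=0$, and every $m$-bad $g_i$ has $\omega_{g_i}(x)\ge1/(4m)$. The first part holds almost surely. For the second, cut $x$ into $\lfloor n/m\rfloor$ blocks of length $m$, which cover at least half of $x$. Then $\omega_{g_i}(x)$ is at least half the average of $\omega_{g_i}$ over the blocks. Given an $m$-bad $g_i$, the block values are independent, lie in $[0,1]$, and have mean at least $1/m$. So the event fails with probability at most $n\exp(-\lfloor n/m\rfloor/(2m^2))$.

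\item We have $|\xi(v)|\le\tau/2$ for all $v\in\bigcup_iV_{g_i}(x)$. All orders are at most $1+\log_2n$, so there are at most $(n+1)^{2+\log_2n}$ such labelings. Given the rules and $x$, each violates the bound with probability at most $2e^{-n\tau^2/8}$.
\end{enumerate}

Suppose all three hold. By \eqref{eq:noise}, $|s_i-L_{S_2}(b)-\omega_{g_i}(x)|\le\tau/2$ whenever $s_i<\infty$. Hence every good rule is kept, and every kept rule has $\omega_{g_i}(x)\le2\tau$. With $\tau_0=1/(9m)$, no $m$-bad rule is kept. So $|K|\ge an$, and at least three quarters of the kept rules are good.

If the vote differs from $b$ at a point, then at least $|K|/2-|K|/4\ge an/4$ good rules have $f_{g_i}\ne b$ there. Integrating against $w\,d\mu$ gives
\[
\reg(\hat f)\le\frac4{an}\sum_{i=1}^n\ind[g_i\text{ is good}]\,\reg(f_{g_i}).
\]
Take expectations, group the indices by $j(i)$, and add the three failure probabilities.
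\end{proof}

\subsection{The regret of a good rule}

We first show that a labeling with small $W$ is close to one with $W=0$. Let $X_1,X_2,\dots$ be independent with law $\mu$, and let $\mu_m$ be the empirical measure of the first $m$ of them. Write
\[
V_m=V_g(X_1,\dots,X_m),\qquad W^{(m)}=W_{(X_1,\dots,X_m)},\qquad V_m^0=\{v\in V_m:W^{(m)}(v)=0\},
\]
and $\dist_m(v,v')=\mu_m(v\ne v')$. If $g$ is good, $V_m^0$ is almost surely nonempty.

\begin{lemma}\label{lem:repair}
Let $g$ be good and let $0\le\eps_m\to0$. Almost surely,
\[
\max\{\dist_m(v,V_m^0):v\in V_m,\ W^{(m)}(v)\le\eps_m\}\longrightarrow0.
\]
\end{lemma}

\begin{proof}
Let $d$ be the order of $g$. Changing $g$ on a $\mu^d$-null set almost surely changes no $V_m$, so we may assume that $g$ is Borel. Put $E_\sigma=\{g=\sigma\}$ for $\sigma\in\{0,1\}^d$.

Let $M$ be the set of Borel classifiers that avoid $g$ and have zero regret, and let $M_0$ be a countable $L_1(\mu)$-dense subset of $M$. Choose a countable algebra $\mathcal F$ that generates the Borel sets of $\X$ and contains $\{b=1\}$, the sets $\{w>1/l\}$ for $l\in\N$, and the sets $\{f'=1\}$ for $f'\in M_0$. The following hold almost surely.
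\begin{itemize}
\item For every $m$, each $f'\in M_0$ restricts to a member of $V_m^0$.
\item We have $\mu_m^d(E)\to\mu^d(E)$ for every $E$ in the countable algebra generated by the $E_\sigma$ and the rectangles with sides in $\mathcal F$. This is the strong law for U-statistics, since at most a $d^2/m$ fraction of index tuples have a repetition.
\end{itemize}
Fix such an outcome. Suppose that along a subsequence there are $v_m\in V_m$ with $W^{(m)}(v_m)\to0$ and $\dist_m(v_m,V_m^0)\ge\delta>0$.

Pass to a further subsequence along which $\nu(A)=\lim\int_Av_m\,d\mu_m$ exists for all $A\in\mathcal F$. The set function $\nu$ is finitely additive and satisfies $0\le\nu\le\mu$. It is therefore countably additive on $\mathcal F$, and extends to a Borel measure with a density $\phi:\X\to[0,1]$ with respect to $\mu$.

Write $u^{[1]}=u$ and $u^{[0]}=1-u$. For each $\sigma$,
\[
\int_E\prod_{i=1}^dv_m(x_i)^{[\sigma_i]}\,d\mu_m^d\longrightarrow\int_E\prod_{i=1}^d\phi(x_i)^{[\sigma_i]}\,d\mu^d
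\]
whenever $E$ is a finite union of rectangles with sides in $\mathcal F$. The convergence also holds for $E=E_\sigma$. Indeed, the integrands lie in $[0,1]$, there are such finite unions $E'$ with $\mu^d(E'\triangle E_\sigma)$ arbitrarily small, and $\mu_m^d(E'\triangle E_\sigma)\to\mu^d(E'\triangle E_\sigma)$.

For $E=E_\sigma$, the left side is at most $d^2/m$, because $v_m\in V_m$. Hence
\[
\prod_{i=1}^d\phi(x_i)^{[g(x)_i]}=0\qquad\text{for $\mu^d$-almost every }x.
\]
The product is positive on $\{0<\phi<1\}^d$. So $\phi$ is almost everywhere equal to a binary classifier $f$, and $f$ avoids $g$.

For $A\in\mathcal F$ and any classifier $f'$ with $\{f'=1\}\in\mathcal F$, splitting $A$ according to the value of $f'$ gives
\[
\mu_m(A\cap\{v_m\ne f'\})\longrightarrow\mu(A\cap\{f\ne f'\}).
\]
Take $f'=b$ and $A=\{w>1/l\}$. The left side is at most $l\,W^{(m)}(v_m)$, which tends to $0$. As $l$ is arbitrary, $\reg(f)=0$, and so $f\in M$. Now take $A=\X$ and $f'\in M_0$ with $\mu(f\ne f')<\delta$. Then $\dist_m(v_m,V_m^0)<\delta$ for large $m$ in the subsequence, a contradiction.
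\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:good}]
If $d=1$, then $f_g=1-g$ and $\reg(f_g)=\gamma_1(g)=0$.

In general, regard the test point as $X_{2n}$. Let $V=V_{2n}$, $V^0=V^0_{2n}$ and $\dist=\dist_{2n}$. Let $W_1$ and $W_2$ denote $W$ on the first and last $n$ points. The labeling $\hat v$ is unchanged by permutations of the last $n$ points, so
\[
r_n(g)=\E W_2(\hat v).
\]

\emph{The first half.} Define $\xi$ from the first $n$ examples as in \eqref{eq:noise}, and let
\[
\Omega(\delta)=\max\{|\xi(v)-\xi(v')|:v,v'\in V,\ \dist(v,v')\le\delta\}.
\]
Given all the points, $\xi(v)-\xi(v')$ is sub-Gaussian with variance proxy $2\dist(v,v')/n$, by Hoeffding's lemma. Since $V$ has VC dimension less than $d$, its $\eps$-packing number in $\dist$ is at most $(C/\eps)^d$ \citep{H95}. The chaining bound for sub-Gaussian processes \citep[Theorem 2.2.4]{VW96} therefore gives, for $0<\delta\le1$ and absolute constants,
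\begin{equation}\label{eq:chain}
\bigl(\E\,\Omega(\delta)^2\bigr)^{1/2}\le\frac{C'}{\sqrt n}\int_0^{\sqrt\delta}\sqrt{d\ln(C/u^2)}\,du\le C''\sqrt{\frac{d\,\delta\ln(e/\delta)}n}.
\end{equation}
Let $v^0\in V^0$ be closest to $\hat v$, at distance $D_n$. On the first $n$ examples, $\hat v$ makes no more mistakes than $v^0$, and $W_1(v^0)=0$. By \eqref{eq:noise},
\begin{equation}\label{eq:first}
W_1(\hat v)\le\xi(v^0)-\xi(\hat v)\le\Omega(D_n).
\end{equation}

\emph{The second half.} Exchange $X_i$ and $X_{n+i}$ with probability $1/2$, independently for each $i$. This preserves $V$ and the law of the points. Fix the points and $v\in V$, and let $p,q\in[0,1]$ be the values of $w\,\ind[v\ne b]$ on one pair. This pair contributes $-(p+q)\pm2(q-p)$ to $n(W_2(v)-3W_1(v))$, with a uniformly random sign. Since
\[
e^{-(p+q)/2}\cosh(q-p)\le e^{-(p+q)/2+(q-p)^2/2}\le1,
\]
the expectation of $\exp(\frac n2(W_2(v)-3W_1(v)))$ over the exchanges is at most $1$. Summing over $V$ and applying Jensen's inequality gives
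\[
\E\max_{v\in V}\bigl(W_2(v)-3W_1(v)\bigr)\le\frac{2d\ln(2n+1)}n.
\]
Together with \eqref{eq:first}, this yields
\begin{equation}\label{eq:second}
r_n(g)\le3\,\E\,\Omega(D_n)+\frac{2d\ln(2n+1)}n.
\end{equation}
The bound $r_n(g)\le Cd/\sqrt n$ follows from \eqref{eq:chain} with $\delta=1$.

\emph{The limit.} We have shown that $\E W_1(\hat v)$ and $\E W_2(\hat v)$ are $O(n^{-1/2})$. By Markov's inequality, $W^{(2n)}(\hat v)\le(2n)^{-1/4}$ with probability tending to $1$. Lemma \ref{lem:repair} then shows that $D_n\to0$ in probability. For fixed $\delta\in(0,1]$, the Cauchy--Schwarz inequality gives
\[
\E\,\Omega(D_n)\le\E\,\Omega(\delta)+\bigl(\E\,\Omega(1)^2\bigr)^{1/2}\Pr(D_n>\delta)^{1/2}.
\]
By \eqref{eq:chain} and \eqref{eq:second}, $\limsup_n\sqrt n\,r_n(g)\le3C''\sqrt{d\,\delta\ln(e/\delta)}$. Let $\delta\to0$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:upper}]
For part 1 use rules of order one. For part 2 use general rules and $\psi(N)=\ln N$. Given $N\ge6$ examples, set
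\[
n=\lfloor N/6\rfloor,\qquad\tau=\sqrt{\frac{8\bigl(\psi(N)+(2+\log_2n)\ln(n+1)\bigr)}n}.
\]
Then $\tau\to0$. On the first $5n$ examples, run Algorithm \ref{alg:vote} to obtain $f$, and run $\cB$ to obtain $f'$. Choose between them on the next $n$ examples as in Lemma \ref{lem:compare}.

If $P\in\Patt$ is not well specified, then $\min_{\cH}\er>\er(b)$. By the second bound in Lemma \ref{lem:compare}, the expected error tends to $\er(b)$. The excess error is therefore negative for large $N$.

If $P$ is well specified, combine the first bound in Lemma \ref{lem:compare} with Lemma \ref{lem:vote}. The excess error is at most $O(e^{-\psi(N)})$ plus a constant times the series in Lemma \ref{lem:vote}. In part 1, the series vanishes by Lemma \ref{lem:good}. In part 2, the same lemma shows that $\sqrt n$ times the $j$th integrand is at most $Cj$ and tends to $0$ for every $z$. Since $\sum_jj2^{-j}<\infty$, the series is $o(n^{-1/2})$ by dominated convergence.
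\end{proof}

\subsection{The lower bounds}\label{app:lower}

We first describe the distributions used on trees. Take an infinite Littlestone or VCL tree. The points along a branch are distinct, since a repeated point would give an unrealizable finite path. Choose levels $2\le t_1<t_2<\cdots$, sample sizes $n_1<n_2<\cdots$, biases $\beta_r\in(0,1]$ and masses $p_r>0$ such that
\begin{equation}\label{eq:tail}
\sum_rp_r\le1,\qquad n_r\sum_{s>r}p_s\le\frac14\quad\text{for all }r.
\end{equation}
If $p_r=p(n_r)$ for a positive function $p(n)\to0$, then \eqref{eq:tail} holds once the $n_r$ grow fast enough.

For a branch $y$, define $P_y$ as follows. With probability $p_r$, draw a uniform point of the tuple at level $t_r$ of the branch, and give it its branch label with probability $(1+\beta_r)/2$. With the remaining probability, output the root with its branch label.

The branch labels are Bayes optimal. Every finite path is realized, so $\inf_{\cH}\er$ equals the Bayes error under $P_y$. If the branch itself is realized, $P_y$ is well specified. Let $U_r(y)$ be the expected fraction of the points at level $t_r$ on which $\cA$, trained on $n_r$ examples from $P_y$, differs from the branch label. Then
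\begin{equation}\label{eq:branch}
\Ex(\cA,P_y,n_r)\ge p_r\beta_rU_r(y).
\end{equation}
The map $y\mapsto P_y$ is continuous in total variation, so $U_r$ is continuous.

\begin{proof}[Proof of Theorem \ref{thm:lower}]
\emph{Part 1.} Put all the mass on a point where two concepts differ, and let $\eta$ be $1/4$ or $3/4$ there. Both distributions are well specified. Every label sequence has probability at least $4^{-n}$ under each. So the two probabilities of predicting the wrong Bayes label sum to at least $4^{-n}$. A wrong prediction has regret $1/2$. One of the two distributions therefore has excess error at least $4^{-n-1}$ infinitely often.

\emph{Part 2.} Let $(x_i)$ be an eluder sequence centered at $h\in\cH$, with witnesses $h_i$. Its points are distinct. Let $P$ give $x_i$ mass $2^{-i}$ and label $h(x_i)$ with probability $3/4$. For $i\ge2$, let $Q_i$ be $P$ conditioned on
\[
E_i=\bigl(\{x_1,\dots,x_{i-1}\}\times\{0,1\}\bigr)\cup\{(x_i,1-h(x_i))\}.
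\]
The concept $h$ is Bayes optimal for $P$, and $h_i$ is Bayes optimal for $Q_i$. If $\Ex(\cA,Q_i,n)\not\to0$ for some $i$, then $Q_i$ is the required distribution.

Otherwise, for each $i$ and all large $n$, the learner predicts $1-h(x_i)$ at $x_i$ with probability at least $1/2$ under $Q_i^n$. Since $P^n\ge P(E_i)^nQ_i^n$,
\[
\Ex(\cA,P,n)\ge2^{-i-2}(1-2^{1-i})^n\qquad\text{for all large }n.
\]
As $i$ is arbitrary, $\frac1n\ln\Ex(\cA,P,n)\to0$.

\emph{Parts 3 and 4.} Let $\bar R(n)=17\max\{R(n),1/n\}$, which satisfies the same hypothesis as $R$. Use the fully realized tree, with
\begin{align*}
\text{part 3:}&\quad t_r=r+1,\quad p_r=4n_r\bar R(n_r)^2,\quad\beta_r=1/(4n_r\bar R(n_r));\\
\text{part 4:}&\quad t_r=4n_r,\quad p_r=\bar R(n_r),\quad\beta_r=1.
\end{align*}
Choose the $n_r$ so that \eqref{eq:tail} holds. In both cases $p_r\beta_r=\bar R(n_r)$ and $p_r\beta_r^2/k_{t_r}\le1/(4n_r)$.

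Let $y'$ be obtained from $y$ by flipping one bit at level $t_r$. The two branches have the same points up to and including that level. Their Hellinger affinity satisfies
\[
\sum_z\sqrt{P_y(z)P_{y'}(z)}\ge1-\sum_{s>r}p_s-\frac{p_r}{k_{t_r}}\Bigl(1-\sqrt{1-\beta_r^2}\Bigr)\ge1-\frac1{2n_r}.
\]
So the affinity of the $n_r$-fold products is at least $1/2$. By Le Cam's inequality, the two error probabilities of any test between the products sum to at least half the squared affinity, hence to at least $1/8$. Apply this to the learner's prediction at the flipped point. Averaging over the position of the bit and over a uniformly random $y$ gives $\E_yU_r(y)\ge1/16$.

By the reverse Fatou lemma, some $y$ has $\limsup_rU_r(y)\ge1/16$. The distribution $P_y$ is well specified. By \eqref{eq:branch}, $\Ex(\cA,P_y,n_r)\ge\bar R(n_r)/17\ge R(n_r)$ for infinitely many $r$.
\end{proof}

\section{Proofs for Section \ref{sec:trade}}

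\begin{proof}[Proof of Theorem \ref{thm:trade}]
\emph{Part 1.} Let $\cA_1$ be the learner of Theorem \ref{thm:upper}(1) for the function $n\mapsto\max\{\psi(2n),\psi(2n+1)\}$. Since $\cH$ has no infinite VCL tree, there is a learner $\cA_2$ whose excess error is at most $o(n^{-1/2})$ under every distribution \citep[Theorems 2 and 3]{HM26}.

Given $N$ examples, train both learners on $n=\lfloor N/2\rfloor$ of them. Apply Lemma \ref{lem:compare} on $n$ others, with $f$ from $\cA_1$, $f'$ from $\cA_2$, and $\tau=\sqrt{2\psi(N)/n}$. The two bounds of that lemma are the two required guarantees.

\emph{Part 2.} Let $\bar R(n)=2\max\{R(n),\psi(n)/n\}$, which is also $o(\sqrt{\psi(n)/n})$. Use the distributions of Appendix \ref{app:lower} on an infinite Littlestone tree, with $n_1\ge2$ and
\[
t_r=r+1,\qquad p_r=\frac{24n_r\bar R(n_r)^2}{\psi(n_r)},\qquad\beta_r=\frac{\psi(n_r)}{24n_r\bar R(n_r)}.
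\]
The expression for $p_r$ tends to $0$ as $n_r\to\infty$, so we can arrange \eqref{eq:tail}. We have $\beta_r\le1/2$, $p_r\beta_r=\bar R(n_r)\ge1/n_r$, and $n_rp_r\beta_r^2=\psi(n_r)/24$.

Let $y$ be a branch realized in $\cH$. Then $P_y\in\Patt$. Since $\cA$ is $\psi$-fast and $\psi(n)\ge2\ln n$, \eqref{eq:branch} gives
\[
U_r(y)\le C_y\,n_re^{-\psi(n_r)}\le C_y\,e^{-\psi(n_r)/2}.
\]
Let $y'$ be any branch that first differs from $y$ at level $t_r$. Let $F$ be the set of labeled examples in the support of $P_y$ at levels at most $t_r$. The corresponding set for $y'$ is also $F$, and
\[
\chi:=\sum_{z\in F}\frac{P_{y'}(z)^2}{P_y(z)}\le1+\frac{4p_r\beta_r^2}{1-\beta_r^2}\le1+6p_r\beta_r^2.
\]
Hence $\chi^{n_r}\le e^{\psi(n_r)/4}$.

A prediction at level $t_r$ is correct for $y'$ exactly when it is wrong for $y$. By \eqref{eq:tail}, a sample of size $n_r$ from $P_{y'}$ leaves $F$ with probability at most $1/4$. The Cauchy--Schwarz inequality on $F^{n_r}$ gives
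\[
1-U_r(y')\le\frac14+\sqrt{U_r(y)\,\chi^{n_r}}\le\frac14+\sqrt{C_y}\,e^{-\psi(n_r)/8}.
\]
So for all $r$ large enough in terms of $y$, every such $y'$ has $U_r(y')\ge1/2$.

Every finite path extends to a realized branch: take a concept that realizes the path and follow its labels. Therefore every finite path has a finite extension such that, for some $r$ as large as we wish, all branches through the extension have $U_r\ge1/2$. Repeating this step produces a branch $y^*$ with $U_r(y^*)\ge1/2$ for infinitely many $r$. For these $r$, \eqref{eq:branch} gives $\Ex(\cA,P_{y^*},n_r)\ge\bar R(n_r)/2\ge R(n_r)$.
\end{proof}

\section{The examples}\label{app:examples}

We use three observations.
\begin{enumerate}
\item A class with an infinite Littlestone tree has an internal eluder sequence, namely the branch followed by any of its concepts.
\item A fully realized Littlestone tree gives uncountably many restrictions of $\cH$ to a countable set of points.
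\item A countable union of VC classes $\cH_l$ has no fully realized VCL tree. Choose increasing levels $t_l>\mathrm{VC}(\cH_l)$, and build a branch that takes at level $t_l$ a pattern not realized in $\cH_l$.
\end{enumerate}

\paragraph{Thresholds on $\N$.} Let $h_t=\ind[x\ge t]$. An eluder sequence centered at $h_t$ has distinct points, so it contains some $x_i\ge t$. All later witnesses have threshold at most $x_i$, so all later points are below $x_i$. This is impossible. The class is infinite and, by the first observation, has no infinite Littlestone tree.

\paragraph{Rational thresholds.} The class is countable and has VC dimension one. Repeated bisection gives an infinite Littlestone tree.

\paragraph{Unions of intervals and networks.} Finite unions of intervals, and signs of ReLU networks with real weights, are countable unions of VC classes. They shatter every finite set, so they have infinite VCL trees. They also contain the real thresholds along a line, which have a fully realized Littlestone tree. To build it, query the midpoint of the current closed interval, and pass to its left or right third according to the label. The common point of the intervals along a branch realizes that branch.

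\paragraph{Occurrence in a sequence.} Only countably many reals occur in a countable set of inputs, so the class has countably many restrictions to any such set. On the other hand, take any countably infinite set of parameters. Each of its subsets is the set of those parameters that occur in some single input. So $k$ inputs can split it into $2^k$ infinite parts, one for each pattern. Repeating this inside each part gives an infinite VCL tree.

\end{document}
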